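# Random Variate Generation by Stochastic Matching: A Necessary and Sufficient Condition for Convergence to the True Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a simple way of learning to generate random variates from $N$ data points in $\mathbf R^d$. In each training cycle, $m$ data points are optimally matched to $m$ fresh uniform points, and the generator is fitted to the matched pairs by least squares. For $d=1$ and $m=N$ this is the stochastic method of Magdon-Ismail and Atiya. In general it is the one-step sampler of minibatch optimal transport. We ask whether redrawing the noise is enough, by itself, to recover the density, so we take the minimizer of the training error over all measurable functions.

For every compactly supported density, we prove that the generated distribution converges to the true one in total variation **if and only if $m\to\infty$ and either $d\le2$ or $m/N\to0$**. The density need not be continuous, bounded, or bounded away from zero. On the line and in the plane, full batch training is therefore universally consistent with no tuning parameter. From dimension three on, it is inconsistent for every density, and minibatches restore consistency.

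**Keywords:** random variate generation, density estimation, minibatch optimal transport, universal consistency, implicit regularization, Mermin–Wagner argument.

## 1 Introduction

A generator that reproduces its training set exactly converges weakly to the true distribution. Yet its total variation distance from every density is one. Something must make the generator fill the gaps between the data points, and this is usually a kernel, a penalty, or a restriction on the function class.

Magdon-Ismail and Atiya [13] suggested that the randomness of training can play this role. Their stochastic methods pair the sorted data with a sorted uniform sample that is redrawn in every cycle, and they expected the redrawing to smooth the result. Their density theorems, however, concern an interpolant chosen to have a small high order derivative, and their stochastic methods are univariate. We determine when redrawing alone recovers the density, in every dimension.

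### 1.1 Existing Results

In one dimension, the unrestricted solution of the stochastic generation method is the Bernstein polynomial of the order statistics. Quantile smoothers of this kind and their derivatives have been studied under smoothness assumptions [5].

In several dimensions, optimal assignment replaces sorting. The average of many minibatch assignments, and its barycentric map, were studied by Fatras et al. [8] and are used in flow matching [18, 19]. Boïté, Delon and Nadjahi [3] prove that the averaged plan converges in Wasserstein distance, and Jeon [12] obtains sharp rates for discrete targets. The authors of [3] observe that minibatching acts as a regularizer, and leave open the characterization of this effect.

There are also sharp rates for estimating transport maps under regularity assumptions [11, 14]. Convergence of a plan or a map does not imply convergence of the generated density, which depends on the Jacobian. We know of no earlier result, positive or negative, on total variation consistency of the unregularized matching generator for $d\ge2$.

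### 1.2 Overview of the New Results

Theorem 3.2 characterizes the batch sizes for which the generator is consistent. It is an analogue of Devroye's theorem [7] that a kernel estimate is $L_1$ consistent exactly when $h\to0$ and $Nh^d\to\infty$. The condition $m\to\infty$, $m/N\to0$ is familiar from bagged nearest neighbor rules [2]. Here its second half is needed only above dimension two.

A heuristic explains the threshold. With full batches, the data point matched to a fixed input should move between cycles by about $N^{-1/2}$ for $d=1$, $(\log N/N)^{1/2}$ for $d=2$, and $N^{-1/d}$ for $d\ge3$. Only in the first two cases is this much larger than the spacing $N^{-1/d}$ of the data.

The proof uses several earlier ideas.

- The Dirichlet law of assignment cells (Proposition 2.1) is due to Xu [20].
- Passing from determinants to Hessians by strict concavity follows De Philippis and Figalli [6].
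- Smoothing an empirical measure and writing its error as a flux is standard in random matching [1]. Comparison with affine maps above the microscopic scale is in the spirit of [9].
- The logarithmic cutoff in the plane comes from the Mermin–Wagner argument [16, 17].

The main new tool is a deterministic estimate of how assignment cells move when their sites and masses are perturbed (Lemma B.1). It holds for arbitrarily small perturbations and requires no shape regularity of the cells.

Section 2 describes the method, Section 3 states the convergence results, and Section 4 discusses them. The proofs are in the appendix.

## 2 The Generation Technique

Let $\lambda$ be the uniform distribution on $\Omega=(0,1)^d$. The data $\mathcal D=(X_1,\dots,X_N)$ are i.i.d. from a distribution $\nu$ with a compactly supported density $g$. The batch size is $m=m_N\le N$.

### 2.1 Stochastic Matching

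A training cycle has four steps.

1. Draw $Y=(Y_1,\dots,Y_m)$ from the data, without replacement.
2. Draw $U_1,\dots,U_m$ independently from $\lambda$.
3. Find the permutation $\sigma$ minimizing $\sum_i|U_i-Y_{\sigma(i)}|^2$.
4. Train the generator to map $U_i$ to $Y_{\sigma(i)}$ in squared error.

The training error of a function $F$ is thus
$$\mathcal E(F)=\mathbb E\Big[\frac1m\sum_{i=1}^m|F(U_i)-Y_{\sigma(i)}|^2\ \Big|\ \mathcal D\Big].$$
Its minimizer over all measurable functions is
$$H(u)=\mathbb E[\,Y_{\sigma(1)}\mid U_1=u,\ \mathcal D\,].$$
Variates are generated by applying $H$ to uniform points. Their distribution is $\hat\nu=H_\#\lambda$. For $d=1$ and $m=N$, the procedure is the algorithm SLCI of [13], and
$$H(u)=\sum_{j=1}^N X_{(j)}\binom{N-1}{j-1}u^{j-1}(1-u)^{N-j}.$$

### 2.2 The Generator as an Average of Transport Maps

Every compactly supported distribution is the image of $\lambda$ under an a.e. unique gradient of a convex function, its *Brenier map* [4]. We take these convex functions to be Lipschitz on all of $\mathbf R^d$. Let $Q=\nabla\varphi_\nu$ be the Brenier map of $\nu$. In one dimension it is the inverse distribution function.

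Let $w$ be uniform on the simplex $\{w_j\ge0,\ \sum_{j\le m}w_j=1\}$ and independent of $(\mathcal D,Y)$. Let $T=\nabla\varphi$ be the Brenier map of $\nu_w=\sum_jw_j\delta_{Y_j}$.

**Proposition 2.1** (after Xu [20]) *We have $H=\mathbb E[T\mid\mathcal D]$. In particular, $H$ is the gradient of a convex function.*

PROOF: See Appendix A.1. ∎

## 3 Convergence of the Generation Technique

### 3.1 Convergence to the True Map

The following auxiliary bound fixes the scale of our analysis. Put $r_m=m^{-1/\max(d,3)}$.

**Proposition 3.1** *There is a constant $C$, depending only on $d$ and the support of $\nu$, such that*
$$\mathbb E\int_\Omega|H-Q|\ \le\ \mathbb E\int_\Omega|T-Q|\ \le\ Cr_m .$$

PROOF: See Appendix A.3. ∎

### 3.2 Convergence to the True Density

Write $\mathrm{TV}(\mu,\mu')=\sup_B|\mu(B)-\mu'(B)|$.

**Theorem 3.2 (Convergence to the true density)** *Let $g$ be any compactly supported density on $\mathbf R^d$, and let $1\le m_N\le N$ be any sequence of batch sizes. Then*
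$$\lim_{N\to\infty}\mathbb E\,\mathrm{TV}(\hat\nu,\nu)=0$$
*if and only if one of the following holds:*

*a. $d\le2$ and $m_N\to\infty$;*

*b. $d\ge3$, $m_N\to\infty$ and $m_N/N\to0$.*

PROOF: Sufficiency is proved in Appendix B.3 and necessity in Appendix B.4. ∎

**Note 1:** For $d\le2$ we may take $m=N$. The method then has no parameter to choose.

**Note 2:** For $d\ge3$ and $m\ge\theta N$ with $\theta>0$, the expected error stays bounded away from zero for each $g$, even the uniform density on $\Omega$. By Proposition 3.1, the map itself still converges.

**Note 3:** The generator also provides a density estimate. The absolutely continuous part of $\hat\nu$ has a density $\hat g$ with $\hat g(H(u))=1/\det\nabla H(u)$. Under (a) or (b), $\mathbb E\int|\hat g-g|\to0$. By Lemma A.2, the Jacobian $\nabla H$ also converges to $\nabla Q$ in measure, in probability.

## 4 Discussion

Redrawing the noise smooths enough to recover every density in dimensions one and two. In higher dimensions it recovers none, and the data must be subsampled as well. In the consistent cases, the exact minimizer of the training error recovers the density with no help from the architecture.

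The theorem concerns this exact minimizer, with uniform inputs. It does not analyze a finite network trained for a finite time, and it gives no rate in total variation. Rates for smooth densities, and the extension to Gaussian inputs, remain to be found.

# Appendix: Proofs

Throughout, $B_r$ is the ball of radius $r$ about the origin, and constants $C$ may change from line to line.

## A Transport Maps and Their Derivatives

### A.1 Proof of Proposition 2.1

We include a version of the counting argument of [20]. Fix the distinct points $Y_j$, which we call sites, and let $m\ge2$. Call $U_2,\dots,U_m$ the base. Let $-p_j$ be the maximum of $\sum_{i\ge2}U_i\cdot Y_{\sigma(i)}$ over assignments of the base that omit site $j$.

The point $U_1=u$ is matched to the site maximizing $u\cdot Y_j-p_j$. This rule is the Brenier map of $\sum_jw_j\delta_{Y_j}$, where the $w_j$ are the volumes of its cells. It remains to show that this $w$ is uniform on the simplex.

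Consider the transport problem in which each base point supplies $1$ and each site demands $1-1/m$. Append a row with entries $1/m$ and apply Birkhoff's theorem. The feasible plans are then the mixtures of assignments in which each site is omitted with probability $1/m$. So the average of the $m$ optimal assignments above is optimal. If $(\alpha,\beta)$ is an optimal dual pair, complementary slackness gives $-p_j=\sum\alpha_i+\sum\beta_l-\beta_j$. Thus $p$ is an optimal price vector.

Add $k$ independent uniform points, send each to its maximizing site, and let $\kappa_j$ count those sent to site $j$. By complementary slackness, the combined plan is optimal for the demands $\kappa_j+1-1/m$. The points that it splits are exactly the base points. The optimal plan is a.s. unique, since no simple cycle has alternating cost zero.

Hence different choices of a base among the $m-1+k$ points give different vectors $\kappa$. There are $\binom{m-1+k}{k}$ bases and equally many count vectors, so $\kappa$ is uniform by exchangeability. Given $w$, it is multinomial. Therefore
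$$\mathbb E\prod_jw_j^{\kappa_j}=\frac{(m-1)!\prod_j\kappa_j!}{(m-1+k)!}$$
for each fixed count vector. These are the moments of the uniform distribution on the simplex. ∎

### A.2 Convex Functions

For convex $f$, put $\omega_f(u,r)=\sup_{|h|\le r}[f(u+h)-f(u)-h\cdot\nabla f(u)]$.

**Lemma A.1**

*(i) If $P$ is bounded and convex, and $f$ is $L$-Lipschitz within distance $\sqrt d\,r$ of $P$, then $\int_P\omega_f(u,r)\,du\le C_PLr^2$.*

*(ii) If $f(u')\ge u'\cdot y-p$ whenever $|u'-u|\le r$, then*
$$r|y-\nabla f(u)|\le[f(u)-u\cdot y+p]+\omega_f(u,r).$$

*(iii) If $F=\nabla f$ and $\int_{B_{r+1}}|F(u)-u|\,du\le\epsilon\le1$, then $|F(u)-u|\le C\epsilon^{1/(d+1)}$ on $B_r$.*

PROOF: (i) The bracket defining $\omega_f$ is nonnegative and convex in $h$. The ball $B_r$ lies in the convex hull of the points $\pm te_i$, with $t=\sqrt d\,r$. So
$$\omega_f(u,r)\le\sum_i[f(u+te_i)+f(u-te_i)-2f(u)].$$
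The $i$th term integrates to at most $2Lt^2$ along any segment of $P$ parallel to $e_i$.

(ii) Take $u'-u$ of length $r$ in the direction of $y-\nabla f(u)$.

(iii) Write $F(u)-u=\eta e$ with $|e|=1$, and put $\rho=\min(\eta,1)/4$. Monotonicity gives $|F(u')-u'|\ge\eta/4$ when $|u'-u-\rho e|\le\rho/4$. Hence $\eta\rho^d\le C\epsilon$. ∎

Let $F$ be the gradient of a convex function. Its distributional derivative $DF$ is a positive semidefinite matrix measure. By Alexandrov's theorem, $F$ is differentiable a.e., and $\nabla F$ is the density of the absolutely continuous part of $DF$.

Let $\gamma$ be the symmetric derivative of $F_\#\lambda$. It is a density of the absolutely continuous part, and it is infinite a.e. for the singular part. McCann's change of variables formula [15, Section 4] states that
$$\gamma(F(u))=1/\det\nabla F(u)\in(0,\infty]\qquad\text{for a.e. }u\in\Omega.\tag{1}$$
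In particular, $A=\nabla Q$ is positive definite a.e., and $g(Q)\det A=1$ a.e.

Call a compact set $E\subset\Omega$ of positive measure *regular* if:

- $A$ is continuous and positive definite on $E$, and $g(Q)\det A=1$ there;
- the singular part of $DQ$ gives no mass to $E$;
- $Q$ is differentiable at $z$, and $Q(z)$ is a Lebesgue point of $g$, both uniformly in $z\in E$.

By the theorems of Lusin and Egorov, there are regular sets of measure arbitrarily close to one.

**Lemma A.2** *Let $F_n$ be uniformly bounded gradients of convex functions, with $F_n\to Q$ in $L_1(\Omega)$. The following are equivalent:*

*(a) $\mathrm{TV}(F_{n\#}\lambda,\nu)\to0$;*

*(b) $(a\cdot Aa-a\cdot\nabla F_na)_+\to0$ in measure, for each vector $a$ of the form $e_i+e_l$;*

*(c) $\nabla F_n\to A$ in measure.*

*Suppose they hold. If $E$ is regular and $E_n$ is its $t_n$-neighborhood, with $t_n\to0$, then*
$$|DF_n-A\mathbf 1_E\,du|(E_n)\to0.\tag{2}$$

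PROOF: The measures $DF_n$ converge weakly to $DQ$. Hence, for a continuous positive semidefinite matrix field $B$ near $E$,
$$\limsup_n\int_{E_n}\mathrm{tr}(B\,dDF_n)\le\int_E\mathrm{tr}(BA)\,du.\tag{3}$$

Assume (b). Taking $B=aa^T$ gives $a\cdot\nabla F_na\to a\cdot Aa$ in $L_1(E)$. By polarization, $\nabla F_n\to A$ in $L_1(E)$, which proves (c). Taking $B=I$ then gives (2). Clearly (c) implies (b).

Let $\nu_n=F_{n\#}\lambda$, with symmetric derivative $\gamma_n$. Assume (a). Then $\nu_n\{|\gamma_n-g|>\epsilon\}\to0$. Choose a continuous $\bar g$ with $\nu\{|\bar g-g|>\epsilon\}<\epsilon$. The same bound eventually holds for $\nu_n$, and $\bar g(F_n)\to\bar g(Q)$ in measure. It follows that $\gamma_n(F_n)\to g(Q)$ in measure.

By (1), the product of the nonnegative eigenvalues of $A^{-1}\nabla F_n$ tends to $1$ in measure. Their sum is thus at least $d-o(1)$ in measure. By (3) with $B=A^{-1}$ on $E$, the sum tends to $d$ in measure on $E$. The equality case of the arithmetic–geometric mean inequality forces each eigenvalue to tend to $1$. This is (c).

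Finally assume (c), so that $\gamma_n(F_n)\to g(Q)$ in measure. Choose a continuous $\bar g\ge0$ with $\int|\bar g-g|\le\epsilon^2$. Then $\nu\{\bar g\le(1-\epsilon)g\}\le\epsilon$, and therefore
$$\nu_n\{(1-\epsilon)\gamma_n<\bar g\}\ge1-\epsilon-o(1).$$
This set carries no singular mass. So $\int\min(\gamma_n,g)\ge(1-\epsilon)^2-\epsilon^2-o(1)$, which gives (a). ∎

By passing to almost surely convergent subsequences, the lemma also holds for random maps, with convergence in probability.

### A.3 Proof of Proposition 3.1

The first inequality is Jensen's. For the second, put $r=r_m$ and $f=\varphi-\varphi_\nu$. Write $Y_j=Q(V_j)$ with the $V_j$ i.i.d. uniform, and let $\mu=\sum_jw_j\delta_{V_j}$. On the cell $\{T=Y_j\}$ define
$$G(u)=\varphi_\nu(u)-\varphi_\nu(V_j)-(u-V_j)\cdot Y_j\ge0 .$$
Convexity of $\varphi$ gives $G(u)\le f(V_j)-f(u)$. Thus $\int G\le\int f\,d(\mu-\lambda)$.

Let $k(x,\cdot)$ be the law of $x+rZ$ reflected coordinatewise into $\Omega$, where $Z$ is uniform on $[-1,1]^d$. This kernel is symmetric, so it preserves $\lambda$. At distance more than $r$ from $\partial\Omega$, Jensen's inequality for $\varphi$ gives $f-kf\le\omega_{\varphi_\nu}(\cdot,\sqrt d\,r)$. In the remaining layer, $f-kf\le Cr$. Both bounds are deterministic and $\mathbb E\mu=\lambda$, so
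$$\mathbb E\int(f-kf)\,d\mu\le Cr^2.\tag{4}$$

Integration along segments gives $f(y)-\int_\Omega f=\int_\Omega\nabla f\cdot\zeta_y$, for deterministic fields with $|\zeta_y(u)|\le C|u-y|^{1-d}$. Put
$$\xi_x=\int\zeta_y\,k(x,dy),\qquad \xi=\sum_jw_j(\xi_{V_j}-\mathbb E\xi_{V_j}).$$
Then $\int kf\,d(\mu-\lambda)=\int(T-Q)\cdot\xi$, and $|\xi_x(u)|\le C(|u-x|+r)^{1-d}$.

With $d'=\max(d,3)$, the second and fourth moments of $\xi_{V_j}(u)$ are at most $Cr^{2-d'}$ and $Cr^{4-3d'}$. Also $\mathbb E\sum w_j^4\le24m^{-3}$ and $\mathbb E(\sum w_j^2)^2\le24m^{-2}$. Hence
$$\mathbb E|\xi(u)|^4\le C(m^{-2}r^{4-2d'}+m^{-3}r^{4-3d'})\le Cr^4.$$

Apply Lemma A.1(ii) to $\varphi_\nu$ with $y=T(u)$ and radius $r+|\xi(u)|$, and integrate. The term $\int|\xi||T-Q|$ absorbs $\int(T-Q)\cdot\xi$, leaving
$$r\int|T-Q|\le\int(f-kf)\,d\mu+\int\omega_{\varphi_\nu}(u,r+|\xi(u)|)\,du.$$
We have $\mathbb P(|\xi(u)|>2^ir)\le C16^{-i}$ uniformly in $u$. By Lemma A.1(i), the last integral has expectation at most $C\sum_{i\ge0}16^{-i}4^ir^2$. Together with (4), this proves the proposition. ∎

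### A.4 Difference Quotients Above the Spacing of the Batch

For a fixed vector $a\ne0$, write
$$\Delta_sF(u)=a\cdot\big(F(u)-F(u-sa)\big)/s .$$
This is nonnegative when $F$ is the gradient of a convex function.

**Lemma A.3** *For every compact $E\subset\Omega$,*
$$\lim_{L\to\infty}\limsup_{m\to\infty}\ \mathbb E\int_E\big(a\cdot Aa-\Delta_{Lm^{-1/d}}T\big)_+=0.$$

PROOF: By a diagonal argument, it suffices to treat $\Delta_\tau T$ for an arbitrary sequence $\tau\to0$ with $m\tau^d\to\infty$. Choose $h\to0$ and $\Lambda\to\infty$ with $mh^d\to\infty$ and $\sqrt\Lambda\,h=o(\tau)$. Let $\eta_h$ be the uniform density on $[-h,h]^d$.

Split $\nu_w=\nu'+\nu''$, where $\nu'$ keeps the atoms $x$ with $\nu_w(x+[-2h,2h]^d)\le\Lambda(2h)^d$. Then $\nu'*\eta_h\le\Lambda$. Markov's inequality, applied given $w$ and $Y_1$, yields
$$\mathbb E\,\nu''(\mathbf R^d)\le\frac{C}{\Lambda mh^d}+\mathbb E\min\Big(1,\frac{2^d(g*\eta_{2h})(Y_1)}{\Lambda}\Big)\to0 .$$
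The variance of $\nu_w*\eta_h(x)$ is at most $C(g*\eta_h)(x)/(mh^d)$. Since $g$ has compact support, $\mathbb E\int|\nu_w*\eta_h-g|\to0$. Therefore $\bar\nu=\nu'*\eta_h+\nu''$ satisfies $\mathbb E\,\mathrm{TV}(\bar\nu,\nu)\to0$.

Let $\bar T=\nabla\bar\varphi$ be the Brenier map of $\bar\nu$. Put $\varphi^*(y)=\sup_{u\in\Omega}(u\cdot y-\varphi(u))$, and define $\bar\varphi^*$ likewise. The two nonnegative functions
$$\varphi(u)+\varphi^*(\bar Tu)-u\cdot\bar Tu,\qquad \bar\varphi(u)+\bar\varphi^*(Tu)-u\cdot Tu$$
have integrals that add up to
$$\int(\varphi^*-\bar\varphi^*)\,d(\bar\nu-\nu_w)\le\int(\varphi^**\eta_h-\varphi^*)\,d\nu'\le\int\omega_{\varphi^*}(y,2\sqrt d\,h)\,(\nu'*\eta_h)(y)\,dy\le C\Lambda h^2.$$
The first inequality is Jensen's, for $\bar\varphi^*$. For the second, subtract from $\varphi^*$ its tangent plane at $y\in x+[-h,h]^d$, and average over $y$.

Apply Lemma A.1 with $r=\sqrt\Lambda\,h$. The layer within $r$ of $\partial\Omega$ contributes $O(r)$, so
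$$\int_\Omega|\bar T-T|\le C\sqrt\Lambda\,h=o(\tau).$$
Thus $\Delta_\tau T-\Delta_\tau\bar T\to0$ in $L_1(E)$. By Proposition 3.1 and Lemma A.2, $\nabla\bar T\to A$ in measure, in probability. Finally,
$$\Delta_\tau\bar T(u)\ge\int_0^1a\cdot\nabla\bar T(u-t\tau a)\,a\,dt\quad\text{a.e.}$$
Since $A$ is integrable, dominated convergence and continuity of translations in $L_1$ finish the proof. ∎

## B Proof of the Convergence Theorem

### B.1 How the Cells Move

A *configuration* on a bounded convex domain $W$ consists of finitely many distinct sites $x_i$ and positive masses $w_i$ summing to $|W|$. Its map is $T=\nabla\varphi$, where $\varphi(u)=\max_i(u\cdot x_i-p_i)$ and the cell $L_i=\{u\in W:T(u)=x_i\}$ has volume $w_i$. It is *$\delta$-flat on $B_r$* if $B_r\subset W$ and $|T(u)-u|\le\delta$ a.e. on $B_r$.

In this subsection, constants depend only on $d$, $K$ and bounds on the first three derivatives of the fields below. They do not depend on $W$ or on the configuration.

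**Lemma B.1** *Let $K\ge4$. Let the function $\psi$ and the vector field $b$ be smooth and compactly supported in $B_K$, and put $v=b+\nabla\psi$. Let $0<s\le\delta$, with $\delta$ sufficiently small, and let $(x_i,w_i)$ be $\delta$-flat on $B_{4K}$. Let $(x_i',w_i')$ be a second configuration on $W$ such that:*

- *$x_i'=x_i+sb'(x_i)$, where $b'$ is compactly supported in $B_K$ and $\|b'-b\|_{C^1}\le\delta$;*
- *$|w_i'/w_i-1-s\,\mathrm{div}\,v(x_i)|\le\delta s$, and $w_i'=w_i$ when $x_i\notin B_K$.*

*Then its map $T'=\nabla\varphi'$ satisfies*
$$\int_{B_{2K}}|T'(u+sv(u))-T(u)-sb(u)|\,du\le C\delta^{1/4}s.$$

PROOF: The map $S(u)=u+sv(u)$ is a diffeomorphism of $W$. Its Jacobian is $J=1+s\,\mathrm{div}\,v+O(s^2)$, and $J=1$ outside $B_K$. Define labels $j=j(u)$ and $l=l(u)$ by $T(u)=x_j$ and $T'(Su)=x_l'$. Put
$$I=\int_{B_{2K}}|x_l-x_j|\,du .$$
Since $|b'(x_l)-b(u)|\le C(\delta+|x_l-x_j|)$ on $B_{2K}$, it suffices to prove $I\le C\delta^{1/4}s$.

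*Step 1: an identity.* Let $\Gamma(u,i)=\varphi(u)-u\cdot x_i+p_i\ge0$, and define $\Gamma'$ likewise. Put
$$\Theta(u)=\Gamma(u,l)+\Gamma'(Su,j),\qquad \theta(x)=\psi(x)+x\cdot b(x),$$
$$q_i=p_i'-p_i-s\theta(x_i),\qquad e(u,x)=Su\cdot(x+sb'(x))-u\cdot x-s\theta(x).$$
Direct substitution gives
$$\Theta=q_j-q_l+e(u,x_l)-e(u,x_j).\tag{5}$$

*Step 2: the terms in $e$.* We claim that
$$|e(u,x_l)-e(u,x_j)|\le C\sqrt\delta\,\Theta+C\sqrt\delta\,s\,|x_l-x_j|\,\mathbf 1_{B_{2K}}(u).\tag{6}$$

Let $u\in B_{2K}$. We have
$$\nabla_xe=s\big[v(u)-v(x)+Db(x)^T(u-x)+(Db'-Db)(x)^Tu\big]+O(s^2),$$
so $|\nabla_xe|\le Cs(\min(1,|u-x|)+\delta)$. This proves (6) when $|x_l-x_j|\le4\sqrt\delta$. Otherwise, note that flatness gives $\omega_\varphi(u,\sqrt\delta)\le2\delta$. Lemma A.1(ii) then gives $\Gamma(u,l)\ge\sqrt\delta\,|x_l-x_j|/2$, and (6) follows because $s\le\delta$.

Now let $u\notin B_{2K}$. On the ray from $0$ to $u$, the slope of $\varphi$ beyond radius $3K/2$ is at least $3K/2-\delta$. Hence, whenever $|x_i|\le K+1$,
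$$\Gamma(u,i)\ge(|u|-3K/2)(K/2-1-\delta)\ge|u|/8.\tag{7}$$
In particular, such sites have $L_i\subset B_{2K}$. For the present $u$, the function $e(u,x)$ vanishes when $x\notin B_K$ and is always at most $Cs|u|$ in size. So $e(u,x_j)=0$ and $|e(u,x_l)|\le Cs\,\Gamma(u,l)$. This proves (6).

*Step 3: the terms in $q$.* Since $\int_{\{l=i\}}J=w_i'$,
$$\int_W(q_j-q_l)J\,du=\sum_iq_i\epsilon_i,\qquad \epsilon_i=\int_{L_i}J-w_i' .$$
The $\epsilon_i$ sum to zero, vanish when $|x_i|>K+1$, and satisfy $|\epsilon_i|\le C\delta sw_i$ by flatness. Therefore
$$\Big|\sum_iq_i\epsilon_i\Big|\le C\delta s\,\inf_c\int_{B_{2K}}|q_{j(u)}-c|\,du .$$
Let $F=\varphi'\circ S-\varphi$. Then $q_j=\Gamma'(Su,j)+e(u,x_j)-F(u)$. On $B_{2K}$ we have $|e(u,x_j)|\le Cs$ and $|\nabla F|\le C(|x_l-x_j|+s)$. The Poincaré inequality for $F$ gives
$$\Big|\int_W(q_j-q_l)J\,du\Big|\le C\delta s\Big(\int_W\Theta+I+s\Big).\tag{8}$$

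*Step 4: conclusion.* Integrate (5) against $J\ge1/2$ and use (6) and (8). For small $\delta$ we obtain $\int_W\Theta\le C\sqrt\delta\,s(I+s)$. Lemma A.1(i) and (ii), with $r=\delta^{1/4}s$, give
$$\delta^{1/4}sI\le C\sqrt\delta\,s(I+s)+C\sqrt\delta\,s^2 .$$
Hence $I\le C\delta^{1/4}s$. ∎

We use two motions of a configuration. In each, $v$ is smooth, compactly supported in $B_K$, and equal to a constant vector $a$ on $B_3$.

- **Motion of the masses.** Here $v=\nabla\psi$ and $b=0$. The sites are fixed. For $x_i\in B_K$, set $w_i(t)=w_i\exp(t\,\mathrm{div}\,v(x_i))/Z(t)$, where $Z(t)$ keeps the sum of these masses constant. The other masses are fixed.
- **Motion of the sites.** Here $v=b$ and $\mathrm{div}\,b=0$. The masses are fixed, and the sites follow the flow of $b$.

Let $T_t$ be the map at time $t$. The next lemma shows that averaging over either motion turns arbitrarily fine difference quotients into coarse ones.

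**Lemma B.2** *There is a function $\epsilon(\delta)$, tending to $0$ with $\delta$, with the following property. Let the initial configuration be $\delta$-flat on $B_{16K}$, with $\delta$ small, and let $0<\tau\le\delta$. Then $T_t$ is $\epsilon(\delta)$-flat on $B_{4K}$ for $0\le t\le\tau$. Moreover, for every integer $k\ge1$ and $s=\tau/k$,*
$$\int_{B_1}\Big|\frac1k\sum_{i=0}^{k-1}\Delta_sT_{is}-\Delta_\tau T_0\Big|\le\epsilon(\delta).$$

PROOF: In the motion of the masses, flatness and (7) give
$$\sum_iw_i\,\mathrm{div}\,v(x_i)=\int_{B_{2K}}(\mathrm{div}\,v)(T_0(u))\,du=O(\delta).$$
The total mass of the sites in $B_K$ is bounded below, so $Z'/Z=O(\delta)$ on $[0,\tau]$. In both motions, therefore, the configurations at any two times $t<t+s\le\tau$ satisfy the two listed conditions of Lemma B.1, with $C\delta$ in place of $\delta$.

Apply that lemma between times $0$ and $t$, with $4K$ in place of $K$. It gives $\int_{B_{8K}}|T_t(u)-u|\,du\le C\delta$. By Lemma A.1(iii), $T_t$ is $C\delta^{1/(d+1)}$-flat on $B_{4K}$.

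We may now apply Lemma B.1 between any two times. On $B_3$ the number $a\cdot b$ is constant, and we get
$$\int_{B_1}\big|a\cdot(T_t-T_{t+s})-s\Delta_sT_t+s\,a\cdot b\big|\le\epsilon(\delta)s/2 .$$
Sum over $t=0,s,\dots,(k-1)s$. The first term telescopes to $a\cdot(T_0-T_\tau)$. Compare with the same estimate for a single step of length $\tau$, and divide by $\tau$. ∎

### B.2 Local Coordinates

Assume $m\to\infty$. Fix a regular set $E$ and a vector $a\neq0$. Constants may depend on both. Let $z$ be uniform on $E$ and independent of everything else. For a parameter $M\ge1$, put $R=Mr_m$. From now on, **$o(1)$ denotes a quantity that vanishes when we take $\limsup_{N\to\infty}$ and then let $M\to\infty$.**

For a map $F$, define
$$\tilde F(u)=R^{-1}A(z)^{-1/2}\big[F(z+RA(z)^{-1/2}u)-Q(z)\big].$$
This operation preserves gradients of convex functions. Put $\vartheta=R^d\det A(z)^{-1/2}$. Then $\tilde T$ is the map of the configuration with sites $x_j=R^{-1}A(z)^{-1/2}(Y_j-Q(z))$ and masses $w_j/\vartheta$.

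Local difference quotients are taken in the direction $\tilde a=A(z)^{1/2}a$, so that
$$\Delta_s\tilde F(u)=(\Delta_{Rs}F)(z+RA(z)^{-1/2}u),\qquad|\tilde a|^2=a\cdot A(z)a.$$
We record three facts.

**(F1)** Given $z$, the sites are i.i.d. with density $\vartheta\tilde g$. As $N\to\infty$, $\tilde g\to1$ in $L_1$ on every ball, uniformly in $z$. This follows from the regularity of $E$.

**(F2)** Put $\delta_M=M^{-1/(2d+4)}$. On any fixed ball, $\tilde T$ is $\delta_M$-flat with probability $1-o(1)$. Indeed, Proposition 3.1 and Fubini's theorem give $\mathbb E\int_{B_r}|\tilde T-\tilde Q|\le C_r/M$, and $\tilde Q$ tends to the identity uniformly on $B_r$. Apply Markov's inequality at level $M^{-1/2}$, and then Lemma A.1(iii).

**(F3)** If $u$ is uniform on $B_1$, the law of $y=z+RA(z)^{-1/2}u$ tends in total variation to the uniform law on $E$. Indeed, its density tends to $1/\lambda(E)$ at every density point of $E$, and Scheffé's lemma applies. Consequently $A(y)-A(z)\to0$ in probability.

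For small $s>0$, define a function on $B_1$ by
$$f_s=\Delta_s\tilde T\cdot\mathbf 1\{\tilde T\text{ is }1\text{-flat on }B_3\}.$$
Write $\|\cdot\|$ for the norm of $L_1(B_1)$. Since $f_s\ge0$, and the symmetric difference of $B_1$ and $B_1-s\tilde a$ has volume $O(s)$, we have $\|f_s\|\le C_0$ for every configuration. The constant $C_0$ does not depend on $s$.

The fields $v$ below depend linearly on $\tilde a$ and equal $\tilde a$ on $B_3$. The constants of Appendix B.1 are therefore uniform in $z$.

**Lemma B.3** *Let $\tau=o(1)$ be deterministic. The following hold uniformly over $s=\tau/k$, $k\ge1$.*

*(i) Let $v$ define a motion of the masses. With $C$ independent of $K$ and $v$,*
$$\mathbb E\big\|\mathbb E[f_s-f_\tau\mid Y,z]\big\|\le o(1)+C\tau\sqrt{mR^d}\,\sup_z\|\mathrm{div}\,v\|_{L_2}.$$

*(ii) If $d\ge3$, then $\mathbb E\|\mathbb E[f_s-f_\tau\mid z]\|=o(1)$.*

PROOF: Let $f_s(t)$ denote $f_s$ evaluated on the configuration at time $t$. By Lemma B.2, (F2) and the bound $C_0$,
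$$\mathbb E\Big\|\frac1k\sum_{i<k}f_s(is)-f_\tau\Big\|=o(1).$$
Replacing $f_s(t)$ by $f_s$ changes a conditional expectation, in norm, by at most $2C_0$ times the total variation distance between the conditional laws of the configurations at times $t$ and $0$. It remains to bound this distance.

(i) Given $Y$ and $z$, the relative masses of the sites in $B_K$ are normalized i.i.d. exponential variables, independent of the other masses. The motion multiplies these exponentials by $e^{\alpha_j}$, where $\alpha_j=t\,\mathrm{div}\,v(x_j)$. The Hellinger affinity between an exponential variable and its multiple by $e^\alpha$ is $1/\cosh(\alpha/2)\ge e^{-\alpha^2/8}$. So the distance is at most $\frac12(\sum_j\alpha_j^2)^{1/2}$. Finally,
$$\mathbb E\Big[\sum_j\alpha_j^2\ \Big|\ z\Big]\le\tau^2m\vartheta\int(\mathrm{div}\,v)^2\tilde g,$$
and (F1) gives the claim.

(ii) Take a smooth cutoff $\chi$, supported in $B_4$ and equal to $1$ on $B_3$. Put
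$$b_i(x)=\frac1{d-1}\sum_l\partial_l\big[\chi(x)(\tilde a_ix_l-\tilde a_lx_i)\big],$$
where the subscripts denote coordinates. This field is divergence free and equals $\tilde a$ on $B_3$. Its flow preserves Lebesgue measure, so the distance is at most $m\vartheta\int_{B_4}|\tilde g-1|$. Since $m\vartheta\le CM^d$, this tends to $0$ as $N\to\infty$. ∎

### B.3 Sufficiency

For a random function $f$ on $B_1$, put
$$\mathcal R(f)=\mathbb E\int_{B_1}(|\tilde a|^2-f)_+ .$$
This functional is convex, decreasing, and $1$-Lipschitz for $\mathbb E\|\cdot\|$. By Proposition 2.1,
$$\Delta_s\tilde H\ge\mathbb E[f_s\mid\mathcal D,z].\tag{9}$$
We will bound $\mathcal R(\Delta_s\tilde H)$ uniformly over $s=\tau/k$. As $k\to\infty$ with $N$ fixed, the difference quotient converges a.e. to the derivative. So bounded convergence and (F3) give
$$\mathbb E\int_E(a\cdot Aa-a\cdot\nabla Ha)_+\le C\sup_k\mathcal R(\Delta_{\tau/k}\tilde H)+o(1).\tag{10}$$
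By Proposition 3.1 and Lemma A.2, it suffices to show that the left side tends to $0$ for every regular $E$ and every $a\ne0$.

*The case $d\le2$.* Fix $L\ge1$ and $K\ge27$. Let $\chi$ be a fixed smooth function equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. Take
$$\psi(x)=(\tilde a\cdot x)\,\chi\Big(\frac{\log|x|}{\log K}\Big),\qquad v=\nabla\psi .$$
Then $\mathrm{div}\,v$ is supported in $3\le|x|\le K$, where it is at most $C/(|x|\log K)$ in size. Because $d\le2$,
$$\|\mathrm{div}\,v\|_{L_2}^2\le C/\log K .$$

Take $\tau=Lm^{-1/d}/R$. Then $\tau\to0$ and $\tau\sqrt{mR^d}\le L$. By (9), Lemma B.3(i) and Jensen's inequality,
$$\mathcal R(\Delta_s\tilde H)\le\mathcal R(f_\tau)+\frac{CL}{\sqrt{\log K}}+o(1).$$
By (F2) and (F3),
$$\mathcal R(f_\tau)\le C\,\mathbb E\int_E(a\cdot Aa-\Delta_{Lm^{-1/d}}T)_++o(1).$$
Insert these bounds in (10). Let $N$, $M$, $K$ and $L$ tend to infinity, in that order. Lemma A.3 shows that the limit is $0$.

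*The case $d\ge3$ and $m/N\to0$.* Let $\tau=M^{-d}$, and let $\tau'$ be the least multiple of $\tau$ exceeding $\sqrt{\delta_M}$. Write $f\approx f'$ when $\mathbb E\|f-f'\|=o(1)$. We claim that, uniformly over $s=\tau/k$,
$$\mathbb E[f_s\mid\mathcal D,z]\ \approx\ \mathbb E[f_\tau\mid\mathcal D,z]\ \approx\ \mathbb E[f_\tau\mid z]\ \approx\ \mathbb E[f_{\tau'}\mid z]\ \approx\ |\tilde a|^2 .$$

1. The first relation is Lemma B.3(i), with the field above and $K=27$, since $\tau\sqrt{mR^d}=M^{-d/2}$.
2. For fixed $z$ and $u$, $\mathbb E[f_\tau(u)\mid\mathcal D,z]$ is a $U$-statistic of order $m$ whose kernel is bounded by $C/\tau$. By Hoeffding's bound [10], its variance is at most $m/N$ times that of the kernel, hence at most $CM^{2d}m/N$. This gives the second relation.
3. The third is Lemma B.3(ii), with total time $\tau'$ and step $\tau$.
4. When $\tilde T$ is $\delta_M$-flat on $B_3$, we have $f_{\tau'}=|\tilde a|^2+O(\delta_M/\tau')$. With (F2), this gives the fourth.

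By (9), $\sup_k\mathcal R(\Delta_{\tau/k}\tilde H)=o(1)$, and (10) completes the proof. ∎

### B.4 Necessity

Suppose that $\mathbb E\,\mathrm{TV}(\hat\nu,\nu)\to0$ although neither (a) nor (b) holds. After passing to a subsequence, either $m$ is constant, or $d\ge3$ and $m\ge\theta N$ for some $\theta>0$.

*The case of constant $m$.* All our maps are uniformly bounded, so consistency gives
$$\mathbb E\int|H|^2\to\int|x|^2d\nu=\mathbb E\int|T|^2 .$$
By the variance bound for $U$-statistics, the left side tends to $\int|\mathbb ET|^2$. Hence $T$ is deterministic. Then the atomic measure $\nu_w$ equals its mean $\nu$, which is impossible.

*The case $d\ge3$ and $m\ge\theta N$.* Fix a smooth nonzero $\chi\ge0$, compactly supported in $B_4$, and put
$$\mathcal V(F)=-\int F\cdot\nabla\chi=\int\chi\,d(\mathrm{div}\,F),\qquad \mathcal V_0=d\int\chi .$$
Note that $\mathcal V(F)\ge0$ for every gradient of a convex function.

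*Step 1: a consistent generator is locally affine.* We have
$$|\mathcal V(\tilde H)-\mathcal V_0|\le CR^{-d}\,|DH-A(z)\,du|(z+B_{CR}).$$
Average over $z\in E$. By (2) and Lebesgue differentiation of $A\mathbf 1_E$, for every fixed $M$,
$$\mathcal V(\tilde H)\to\mathcal V_0\quad\text{in probability.}\tag{11}$$

*Step 2: this persists under a local deformation of the data.* Fix a small $s>0$. Obtain $\mathcal D'$ by moving every data point by $x\mapsto x-s\nabla\chi(x)$ in local coordinates. Let $H'$ be the generator trained on $\mathcal D'$.

Given $z$, let $\nu^\circ$ be $\nu$ with its mass on the local ball $B_4$ spread uniformly. Since $N\vartheta\le CM^d/\theta$, (F1) gives $N\,\mathrm{TV}(\nu,\nu^\circ)\to0$.

The deformation of $\nu^\circ$ has a bounded density with respect to $\nu^\circ$, equal to $1$ outside a set of probability at most $C\vartheta$. So the likelihood ratio of the $N$-fold products has second moment at most $(1+C\vartheta)^N\le C_M$.

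By the Cauchy–Schwarz inequality, events whose probability tends to $0$ for $(\mathcal D,z)$ also have probability tending to $0$ for $(\mathcal D',z)$. Hence, for every fixed $M$,
$$\mathcal V(\tilde H')\to\mathcal V_0\quad\text{in probability.}\tag{12}$$

*Step 3: the generator follows the deformation.* Let $T'$ be the map of the deformed batch with the same masses, so that $H'=\mathbb E[T'\mid\mathcal D,z]$. Let $\mathcal F$ be the event that $\tilde T$ is $\delta_M$-flat on $B_{16}$, with $M$ so large that $\delta_M\le s$.

On $\mathcal F$, apply Lemma B.1 with $K=4$, $\psi=\chi$, $b=b'=-\nabla\chi$, $v=0$ and $\delta=s$. It gives
$$\mathcal V(\tilde T')\ge\mathcal V_0+s\int|\nabla\chi|^2-Cs^{5/4}-C\delta_M .$$
Choose $s$ small. There is then an $\eta>0$ such that the right side is at least $\mathcal V_0+2\eta$ for all large $M$. Off $\mathcal F$ we still have $\mathcal V(\tilde T')\ge0$. Therefore
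$$\mathcal V(\tilde H')\ge(\mathcal V_0+2\eta)\,\mathbb P(\mathcal F\mid\mathcal D,z).$$
By (F2) and Markov's inequality, $\mathcal V(\tilde H')\ge\mathcal V_0+\eta$ with probability $1-o(1)$. For a sufficiently large fixed $M$, this contradicts (12).

The argument applies along every subsequence, which also justifies Note 2. Theorem 3.2 is proved. ∎
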